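\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par}
\newcommand{\vmin}{\underline v}
\newcommand{\vmax}{\overline v}
\newcommand{\umax}{\overline u}

\begin{document}

\title{Distributed MPC for Coordinated Path-Following: Local Stability for Every Horizon and Conditions for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a distributed model predictive control (MPC) algorithm that synchronizes the virtual times of path-following vehicles. Poghosyan et al.\ proved that it converges exponentially on a fixed, connected, undirected network when the prediction horizon is $K=1$, the time step $h$ is small, and the initial data are small. On the same networks, we prove local exponential stability for every horizon, every time step, and all positive weights. If $Kh$ is below a threshold that does not depend on the network, we prove exponential convergence from every admissible initial condition, with the rate and acceleration constraints allowed to be active.

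We also give an explicit lower bound on the pace-keeping weight, independent of the horizon and of the network, under which global exponential convergence holds on switching directed networks that are uniformly jointly rooted and have bounded delays. This result covers a class of non-quadratic costs. Throughout, the path-following errors are assumed to decay exponentially, and no terminal cost or constraint is added. Two examples show that the restrictions in the global results cannot be dropped.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{eams} of unmanned aerial vehicles (UAVs) often have to reach prescribed points at the same moment, with bounded speed and acceleration and with unreliable communication. Time-critical cooperative path-following \cite{kaminer} separates this task from trajectory generation and tracking. What remains is a consensus problem for one scalar per vehicle, its virtual time (see Section~\ref{sec:pre}).

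Aramyan et al.\ \cite{game} cast this problem as a game and proposed a distributed MPC (DMPC) algorithm for it. At each step, a UAV solves one small convex program against the latest predictions of its neighbors and broadcasts the result. Poghosyan et al.\ \cite{source} gave the first convergence proof. Their main result, \cite[Theorem~2]{source}, requires the horizon $K=1$, a sufficiently small step $h$, and a fixed, connected, undirected graph. It also requires initial data and path-following errors so small that the constraints never affect the solution. In their simulations, however, longer horizons coordinate the vehicles considerably faster. They leave longer horizons, time-varying networks, and non-quadratic costs open.

We address these three questions for the same algorithm, under the same assumption of exponentially decaying path-following errors. We begin with fixed, connected, undirected graphs and the quadratic cost. Without constraints, the scheme is exponentially stable for all $K$, $h$, and positive weights (Theorem~\ref{theorem-unconstrained}). For $K>1$ the predictions are part of the state, and the $2\times2$ modal matrices of \cite{source} become matrices of order $K+1$. We locate their eigenvalues by showing that the coefficients of a scalar characteristic equation lie in a common sector. The constrained scheme is therefore locally exponentially stable for all these parameters. When $Kh$ is small, an energy estimate gives convergence from every admissible initial condition (Theorem~\ref{theorem-main}). In particular, the smallness assumptions on the data in \cite[Theorem~2]{source} can be removed.

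We then turn to switching directed networks that are uniformly jointly rooted and have bounded delays. If the pace-keeping weight satisfies the explicit inequality \eqref{eq:weights}, which does not involve $K$, the constrained optimal predictions obey a maximum principle. This yields global exponential convergence for every horizon, also for costs such as the Huber function (Theorem~\ref{theorem-switching}).

Consensus on switching networks has been proved for other MPC designs. Ferrari-Trecate et al.\ \cite{ferrari} construct schemes for integrators with bounded inputs and analyze the geometry of their optimal paths. Noroozi \cite{noroozi} obtains asymptotic consensus by adding a terminal convex-hull constraint, a contraction constraint, and a tie-breaking rule. Han et al.\ \cite{han} and Wang et al.\ \cite{wang} let the MPC track a reference produced by a separate consensus law. These results do not cover the algorithm of \cite{game,source}, in which coordination comes from the running cost alone.

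Several ingredients are borrowed. The modal reduction, and the passage from the unconstrained to the constrained problem for small data, come from \cite{source}. The sign argument in Lemma~\ref{lem:sector} is a discrete form of a classical argument for fourth-order equations \cite{leighton}. The shrinking-hull method is that of Moreau \cite{moreau}. Adding a multiple of the velocity to the position is a standard device in second-order consensus; see, e.g., \cite{lin}.

\section{Preliminaries}\label{sec:pre}

This section recalls the parts of the framework of \cite{kaminer,source} that we need. We write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$, and $\rho(\cdot)$ denotes the spectral radius.

\subsection{Virtual Time}

Each of $N\ge2$ UAVs has a planned trajectory $x_{d,i}$ and tracks the point $x_{d,i}(\gamma_i(t))$, where $\gamma_i$ is its virtual time. We work with the deviation $\delta_i(t)=\gamma_i(t)-t$. The physical limits of the vehicle become
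\[
\vmin_i\le\dot\delta_i\le\vmax_i,\qquad |\ddot\delta_i|\le\umax_i .
\]
These bounds are denoted by $\dot\delta_{i,\min}$, $\dot\delta_{i,\max}$, and $\ddot\gamma_{i,\max}$ in \cite{source}. They may differ between vehicles. As in the proof given there, we take $\vmin_i<0<\vmax_i$ and $\umax_i>0$.

\subsection{Time-Coordination}

The UAVs are coordinated when their virtual times agree and advance at unit rate. The objective is therefore
\[
\delta_i-\delta_j\to0,\qquad \dot\delta_i\to0,\qquad i,j=1,\dots,N.
\]

\section{Main Approach}\label{sec:mpc}

We now state the algorithm and its optimality conditions. Fix $h>0$, $K\ge1$, and weights $w_1,w_2,w_3>0$, and put
\[
T=Kh,\qquad \omega=\sqrt{w_1/w_2},\qquad \sigma=\sqrt{w_3/w_2}.
\]
At time $kh$, UAV $i$ computes a \emph{plan} $(\delta^k_{i,\tau},\dot\delta^k_{i,\tau})_{\tau=0}^K$. When $i$ and $k$ are fixed, we abbreviate the plan to $(x_\tau,v_\tau)$ and drop the index from the limits. Let $\mathcal N_{i,k}$ be the set of UAVs from which $i$ receives a plan at step $k$, and let $y_{j,\tau}$ be the values received from $j$. Let $\alpha_i^k$ be the correction generated by the path-following error.

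\begin{problem}\label{prob}
At step $k\ge1$, UAV $i$ minimizes
\[
\sum_{\tau=1}^K\Big[\frac{w_1}{|\mathcal N_{i,k}|}\sum_{j\in\mathcal N_{i,k}}f(x_\tau-y_{j,\tau})+w_2v_\tau^2+w_3u_{\tau-1}^2\Big]
\]
subject to $x_0=\delta^{k-1}_{i,1}-\alpha_i^k$, $v_0=\dot\delta^{k-1}_{i,1}$, and, for $\tau=1,\dots,K$,
\begin{gather}
v_\tau=v_{\tau-1}+hu_{\tau-1},\qquad x_\tau=x_{\tau-1}+\tfrac h2(v_{\tau-1}+v_\tau),\label{eq:dyn}\\
\vmin\le v_\tau\le\vmax,\qquad |u_{\tau-1}|\le\umax.\label{eq:con}
\end{gather}
If $\mathcal N_{i,k}$ is empty, the first term of the cost is omitted.
\end{problem}

With
\begin{equation}\label{eq:standard}
f(s)=s^2,\qquad y_{j,\tau}=\delta^{k-1}_{j,\tau},
\end{equation}
this is the problem of \cite{source}, up to an additive constant in the cost. We use \eqref{eq:standard} everywhere except in Section~\ref{sec:switching}, where delays and other convex $C^1$ functions $f$ are allowed.

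The initial plans ($k=0$) may be any sequences satisfying \eqref{eq:dyn}. We call them \emph{admissible} if they also satisfy \eqref{eq:con}. The zero-input initialization of \cite{source} is admissible whenever the initial rates are within their limits. For admissible initial plans, the zero input is feasible at every step. Problem~\ref{prob} then has a unique solution, by strict convexity.

We regard $v_1,\dots,v_K$ as the unknowns and define
\begin{equation}\label{eq:g}
e_\tau=\frac1{2|\mathcal N_{i,k}|}\sum_{j\in\mathcal N_{i,k}}f'(x_\tau-y_{j,\tau}),\qquad
g_\tau=\omega^2h\Big(\frac{e_\tau}2+\sum_{s=\tau+1}^Ke_s\Big),
\end{equation}
with $e_\tau=0$ if there are no neighbors. Set $u_K=0$. The derivative of the cost with respect to $v_\tau$, divided by $2w_2$, is $v_\tau+g_\tau-\sigma^2(u_\tau-u_{\tau-1})/h$. The constraints are affine, so the Karush--Kuhn--Tucker conditions hold. They read
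\begin{equation}\label{eq:kkt}
p_\tau-p_{\tau-1}=h(v_\tau+g_\tau+n_\tau),\qquad u_{\tau-1}=\operatorname{sat}(p_{\tau-1}/\sigma^2),\qquad p_K=0,
\end{equation}
for $\tau=1,\dots,K$. Here $\operatorname{sat}$ is the projection onto $[-\umax,\umax]$. The multiplier $n_\tau$ can be positive only if $v_\tau=\vmax$, and negative only if $v_\tau=\vmin$.

We measure the coordination error by
\[
E^k=\max_{i,j}|\delta^k_{i,1}-\delta^k_{j,1}|+\max_i\max_{1\le\tau\le K}|\dot\delta^k_{i,\tau}|.
\]
The shift conditions give $|\delta^k_{i,0}-\delta^k_{j,0}|\le E^{k-1}+2\|\bm\alpha^k\|_\infty$ and $|\dot\delta^k_{i,0}|\le E^{k-1}$, where $\bm\alpha^k=(\alpha_i^k)_i$. Thus the bounds on $E^k$ proved below also control the quantities estimated in \cite{source}.

\section{Convergence Proof}

We treat in turn the unconstrained problem, the constrained problem on a fixed network, and the constrained problem on a time-varying network. The first two parts use the two assumptions of \cite{source}.

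\begin{assumption}\label{ass:graph}
The sets $\mathcal N_{i,k}=\mathcal N_i$ are the neighborhoods of a fixed, connected, undirected graph.
\end{assumption}

\begin{assumption}\label{ass:tracking}
There are $d\ge0$ and $\nu>0$ such that $\|\bm\alpha^k\|_\infty\le de^{-\nu kh}$ for all $k$.
\end{assumption}

Under Assumption~\ref{ass:graph}, let $W_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and $W_{ij}=0$ otherwise. The stochastic matrix $W$ is self-adjoint for the inner product $\langle a,b\rangle=\sum_i|\mathcal N_i|a_ib_i$, whose norm we denote by $\|\cdot\|$. Its eigenvalues satisfy $1=\mu_1>\mu_2\ge\dots\ge\mu_N\ge-1$, and $W\bm1=\bm1$.

\subsection{Unconstrained Case}\label{sec:unconstrained}

In this subsection the constraints \eqref{eq:con} are removed. The solution is then characterized by
\begin{equation}\label{eq:stat}
\sigma^2(u_\tau-u_{\tau-1})/h=v_\tau+g_\tau,\qquad \tau=1,\dots,K,\qquad u_K=0.
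\end{equation}
The entries $\tau\ge1$ of a plan are determined by $\xi=(x_1,v_1,\dots,v_K)\in\mathbb R^{K+1}$. The solution is linear in the data, so
\[
\xi_i^k=Q_0\xi_i^{k-1}+Q_1\sum_jW_{ij}\xi_j^{k-1}+\bm b\,\alpha_i^k,
\]
where $Q_0$, $Q_1$, and $\bm b$ are the same for all UAVs. Diagonalizing $W$ splits this system into modes with matrices $Q(\mu_j)$, where $Q(\mu)=Q_0+\mu Q_1$. The matrix $Q(\mu)$ sends a plan $(x',v')$ to the plan that starts at $(x_1',v_1')$ and satisfies \eqref{eq:dyn} and \eqref{eq:stat} with $e_\tau=x_\tau-\mu x'_\tau$. By linearity, this description also applies to complex plans.

The matrix $Q(1)$ fixes the constant plan $(1,0,\dots,0)$. Hence, in this mode, the rates evolve on their own, according to the lower right $K\times K$ block $\widehat Q$ of $Q(1)$. Define
\[
r_*=\max\{\rho(\widehat Q),\rho(Q(\mu_2)),\dots,\rho(Q(\mu_N))\}.
\]

The first lemma eliminates the stages $\tau\ge2$. Put $\chi=\sigma^2/h^2$ and $\mathcal C(q)=\{s+tq:s,t\ge0\}\subset\mathbb C$.

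\begin{lemma}\label{lem:sector}
Let $\operatorname{Re}q\ge0$. Suppose that a complex plan satisfies \eqref{eq:dyn} and \eqref{eq:stat} for $\tau=2,\dots,K$, where $\omega^2e_\tau=qx_\tau$ for all $\tau\ge1$. Then $v_2,\dots,v_K$ are linear functions of $(x_1,v_1)$, and
\[
g_1-\sigma^2u_1/h=(qh/2+P)x_1+Rv_1\qquad\text{with } P,R\in\mathcal C(q).
\]
\end{lemma}

\begin{proof}
For $K=1$, take $P=R=0$. Otherwise, let $n=K-1$, $\bm v=(v_2,\dots,v_K)^\top$, and $y=x_1+hv_1/2$. Then $(x_2,\dots,x_K)^\top=y\bm1+S\bm v$, where $S$ is lower triangular, with $h/2$ on the diagonal and $h$ below it. Define the symmetric positive definite matrix $H$ by
\[
\phi^\top H\phi=\sum_{m=1}^n\big[\phi_m^2+\chi(\phi_m-\phi_{m-1})^2\big],\qquad\phi_0=0.
\]
With $\mathbf e=(1,0,\dots,0)^\top$, the equations for $\tau\ge2$ become
\begin{equation}\label{eq:tail}
(H+qS^\top S)\bm v=\chi v_1\mathbf e-qyS^\top\bm1 .
\end{equation}
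Since $S$ is invertible, there is a real basis $\phi^1,\dots,\phi^n$ such that $H\phi^j=\lambda_jS^\top S\phi^j$, $\lambda_j>0$, and the vectors $S\phi^j$ are orthonormal. Put $a_j=\mathbf e^\top\phi^j$ and $b_j=\bm1^\top S\phi^j$.

We claim that $a_jb_j\ge0$. If not, choose the sign of $\phi=\phi^j$ so that $\phi_1>0>b_j$. Let $B_m=\sum_{s>m}(S\phi)_s$, so that $B_0=b_j$. With $\phi_{n+1}=\phi_n$, row $m$ of the eigenvalue equation is
\[
\chi(\phi_{m+1}-\phi_m)=\chi(\phi_m-\phi_{m-1})+\phi_m-\tfrac12\lambda_jh(B_{m-1}+B_m).
\]
If $0=\phi_0<\dots<\phi_m$, then $B_{m-1},B_m\le b_j<0$, and this row gives $\phi_{m+1}>\phi_m$. By induction $\phi_{n+1}>\phi_n$, a contradiction. The claim follows.

The unique solution of \eqref{eq:tail} is
\[
\bm v=\sum_j\frac{\chi a_jv_1-qb_jy}{\lambda_j+q}\,\phi^j .
\]
Set
\[
t_j=\frac q{q+\lambda_j}=\frac{|q|^2+\lambda_jq}{|q+\lambda_j|^2}\in\mathcal C(q).
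\]
Using $\sum_jb_j^2=n$, $\sum_ja_j^2/\lambda_j=\mathbf e^\top H^{-1}\mathbf e$, and $1/(\lambda_j+q)=(1-t_j)/\lambda_j$, we obtain
\begin{align*}
q\sum_{s=2}^Kx_s&=\sum_jt_j\big(\lambda_jb_j^2\,y+\chi a_jb_j\,v_1\big),\\
\chi(v_1-v_2)&=\chi\big(1-\chi\mathbf e^\top H^{-1}\mathbf e\big)v_1+\sum_jt_j\Big(\chi a_jb_j\,y+\frac{\chi^2a_j^2}{\lambda_j}\,v_1\Big).
\end{align*}
Because $H\succeq\chi\mathbf e\mathbf e^\top$, we have $\chi\mathbf e^\top H^{-1}\mathbf e\le1$. Thus all coefficients of $y$ and $v_1$ above belong to $\mathcal C(q)$. The lemma now follows from
\[
g_1-\sigma^2u_1/h=\tfrac12qhx_1+hq\sum_{s=2}^Kx_s+\chi(v_1-v_2).
\]
\end{proof}

\begin{lemma}\label{lem:rho}
For all $K\ge1$, $h>0$, and positive weights, $\rho(\widehat Q)<1$, and $\rho(Q(\mu))<1$ for every $\mu\in[-1,1)$.
\end{lemma}

\begin{proof}
Let $\mu\in[-1,1]$, and let $\xi$ be an eigenvector of $Q(\mu)$ with eigenvalue $z$, where $|z|\ge1$. The plan $\xi$ is the image of $\xi/z$. Hence
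\[
x_0=x_1/z,\qquad v_0=v_1/z,\qquad \omega^2e_\tau=qx_\tau,\quad q=\omega^2(1-\mu/z).
\]
Since $\operatorname{Re}q\ge0$, Lemma~\ref{lem:sector} applies. It shows that $(x_1,v_1)\ne0$, and it turns \eqref{eq:stat} at $\tau=1$ into
\begin{equation}\label{eq:first}
\big[1+\chi(1-1/z)+R\big]v_1+(qh/2+P)x_1=0.
\end{equation}

Suppose first that $z\ne1$. By \eqref{eq:dyn}, $x_1=\zeta v_1$, where
\[
\zeta=\frac h2\,\frac{z+1}{z-1}=\frac h2\,\frac{|z|^2-1-2\mathrm i\operatorname{Im}z}{|z-1|^2}.
\]
Therefore $v_1\neq0$, and
\begin{equation}\label{eq:char}
1+\chi(1-1/z)+R+(qh/2+P)\zeta=0.
\end{equation}
As $Q(\mu)$ is real, we may assume that $z=|z|e^{\mathrm i\theta}$ with $0\le\theta\le\pi$. Then $\zeta$ lies in the closed fourth quadrant. For every $m\in[-1,1]$, the number
\[
e^{\mathrm i\theta/2}\Big(1-\frac mz\Big)=\Big(1-\frac m{|z|}\Big)\cos\frac\theta2+\mathrm i\Big(1+\frac m{|z|}\Big)\sin\frac\theta2
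\]
lies in the closed first quadrant. Taking $m=0,\mu,1$, we see that multiplication by $e^{\mathrm i\theta/2}$ maps $\mathcal C(q)$ and $1-1/z$ into that quadrant. After this multiplication, each of the four terms of \eqref{eq:char} has nonnegative real part, and the first has real part $\cos(\theta/2)$. This forces $\theta=\pi$. But then $z\le-1$, all four terms of \eqref{eq:char} are real and nonnegative, and their sum is at least $1$. This is impossible.

Hence $z=1$. In that case $x_0=x_1$ and $v_0=v_1$, so \eqref{eq:dyn} gives $v_1=0$. If $\mu<1$, then $q>0$ and $P\ge0$, and \eqref{eq:first} gives $x_1=0$, a contradiction. This proves the assertion about $Q(\mu)$.

Every eigenvalue of $\widehat Q$ is an eigenvalue of $Q(1)$, so it remains to show that $\widehat Q$ has no nonzero real fixed vector. A fixed vector gives a plan that equals its predecessor plus a constant. For this plan $u_0=0$, and the constant is $x_1-x_0=hv_1$. Thus $e_\tau=hv_1$ for all $\tau$. If $v_1>0$, then all $g_\tau$ are positive, and \eqref{eq:stat} gives successively $u_1>0$, $v_2>0$, $u_2>0$, and finally $u_K>0$. This contradicts $u_K=0$. The case $v_1<0$ is symmetric. If $v_1=0$, the same recursion shows that all rates vanish.
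\end{proof}

\begin{theorem}\label{theorem-unconstrained}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:tracking} and \eqref{eq:standard} hold. Let $K\ge1$, $h>0$, and the positive weights be arbitrary. Then $r_*<1$. For every $r$ with $\max\{r_*,e^{-\nu h}\}<r<1$, the unconstrained scheme satisfies
\begin{equation}\label{eq:exp}
E^k\le C(E^0+d)\,r^k,\qquad k\ge0,
\end{equation}
where $C$ is independent of the initial plans and of $d$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rho} gives $r_*<1$. Collect all modal coordinates, except the first coordinate of the mode $\mu_1=1$, in a vector $Z^k$. The omitted coordinate is a common translation of all plans, so $E^k$ is a norm of $Z^k$. We have $Z^k=\mathcal QZ^{k-1}+\mathcal B\bm\alpha^k$, with constant matrices and $\rho(\mathcal Q)=r_*$. By Gelfand's formula, the norm of $\mathcal Q^k$ is $O(r^k)$. Hence
\[
E^k\le C'r^k\Big(E^0+d\sum_{s\ge1}(e^{-\nu h}/r)^s\Big),
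\]
and the series converges.
\end{proof}

\subsection{Original Problem}\label{sec:original}

We now restore the constraints \eqref{eq:con}.

\begin{theorem}\label{theorem-main}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:tracking} and \eqref{eq:standard} hold, and that the initial plans are admissible. Let the positive weights be arbitrary, and let $\max\{r_*,e^{-\nu h}\}<r<1$.
\begin{enumerate}
\item[(a)] For every $K\ge1$ and $h>0$, there is $\varepsilon>0$ such that the constrained scheme satisfies \eqref{eq:exp} whenever $E^0+d\le\varepsilon$.
\item[(b)] There is $T_0>0$, depending only on the weights and on the smallest and largest of the numbers $|\vmin_i|,\vmax_i,\umax_i$, with the following property. If $Kh\le T_0$, then, for all $E^0$ and $d$, the constraints are active at only finitely many steps, and $\sup_kE^k/r^k<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:exp}, the plans of the unconstrained scheme satisfy $|v_\tau|\le C\varepsilon$ and $|u_\tau|\le2C\varepsilon/h$ at every step $k\ge1$. For small $\varepsilon$ they satisfy \eqref{eq:con}. By induction on $k$, the two schemes coincide.

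(b) We show that all planned rates tend to zero. In this proof, $C$ denotes constants with the same dependence as $T_0$. We take $T\le\min\{1,1/\omega\}$ and reduce the bound on $T$ finitely many times. Put
\[
v_*=\max_i\max\{|\vmin_i|,\vmax_i\},\qquad \ell_0=v_*/\min_i\umax_i,\qquad \mathcal L=I-W,
\]
and let $X^k=(\delta^k_{i,0})_i$ and $V^k=(\dot\delta^k_{i,0})_i$. Define
\[
s_i^k=\max_{0\le\tau\le K}|\dot\delta^k_{i,\tau}|,\qquad m_i^k=s_i^k+(Ws^{k-1})_i+\|\bm\alpha^k\|_\infty/T.
\]
There is $k_0\ge2$ such that $m_i^k\le3v_*$ for all $i$ and all $k\ge k_0$. Fix such $i$ and $k$, and write $m=m_i^k$ and $\bar e=(\mathcal LX^k)_i$. The dynamics and the shift conditions give $|e_\tau-\bar e|\le Tm$. Consequently,
\begin{equation}\label{eq:split}
g_\tau=\omega^2h(K-\tau+\tfrac12)\bar e+\tilde g_\tau,\qquad|\tilde g_\tau|\le\omega^2T^2m\le m.
\end{equation}

We first compare the planned inputs with the applied one. Suppose that $\bar e\ge0$. If $v_\tau>\vmin$, then $n_\tau\ge0$, and \eqref{eq:kkt} gives $p_\tau\ge p_{\tau-1}-2hm$. If $v_\tau=\vmin$, then $u_{\tau-1}\le0\le u_\tau$. Hence $p_{\tau-1}\le0\le p_\tau$, and the same inequality holds. Since $p_K=0$, it follows that $p_0-2Tm\le p_\tau\le2Tm$ for all $\tau$. The map $\operatorname{sat}$ is nondecreasing and $1$-Lipschitz, so
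\begin{equation}\label{eq:ubound}
u_0-CTm\le u_\tau\le CTm\quad\text{if }\bar e\ge0,\qquad
-CTm\le u_\tau\le u_0+CTm\quad\text{if }\bar e\le0,
\end{equation}
where the second case follows by symmetry. With $\hat v=(v_0+v_1)/2$, both cases give
\begin{equation}\label{eq:vbound}
|v_\tau-\hat v|\le T|u_0|+CT^2m,\qquad\tau=0,\dots,K.
\end{equation}

Next, we show that, for small $T$,
\begin{equation}\label{eq:signs}
(\hat v+\ell_0u_0)(p_0-\sigma^2u_0)\ge0,\qquad(\hat v+\ell_0u_0)\,n_\tau\ge0,\quad\tau=1,\dots,K.
\end{equation}
If $p_0\ne\sigma^2u_0$, then $|u_0|=\umax$ and $p_0-\sigma^2u_0$ has the sign of $u_0$. The first inequality thus follows from $\ell_0\umax\ge|\hat v|$. If $n_\tau>0$, then $v_\tau=\vmax$ and $p_{\tau-1}\ge0\ge p_\tau$, so $g_\tau\le-\vmax$. When $3\omega^2T^2v_*<\vmax$, this and \eqref{eq:split} force $\bar e<0$. Then \eqref{eq:ubound} gives $u_0\ge-CT$, while $\hat v\ge\vmax-T\umax$. Hence $\hat v+\ell_0u_0>0$ for small $T$. The case $n_\tau<0$ is symmetric.

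Summing \eqref{eq:kkt} gives $p_0+h\sum_\tau(v_\tau+g_\tau+n_\tau)=0$. Multiply this identity by $\hat v+\ell_0u_0$, and use \eqref{eq:split}, \eqref{eq:vbound}, and \eqref{eq:signs}. With $a=\omega^2T^2/2$, we obtain
\begin{equation}\label{eq:local}
(\hat v+\ell_0u_0)(\sigma^2u_0+T\hat v+a\bar e)\le CT^2(\hat v^2+u_0^2+m^2).
\end{equation}

Let $\hat V^k$ and $U^k$ collect the values of $\hat v$ and $u_0$ over the UAVs. Then $X^{k+1}=X^k+h\hat V^k-\bm\alpha^{k+1}$ and $V^{k+1}=V^k+hU^k=\hat V^k+hU^k/2$. Consider
\[
\Phi^k=\tfrac12(\sigma^2+\ell_0T)\|V^k\|^2+a\langle\mathcal LX^k,\tfrac12X^k+\ell_0V^k\rangle .
\]
Since $\mathcal L\succeq0$, we have $\Phi^k\ge-\frac12a\ell_0^2\langle\mathcal LV^k,V^k\rangle$. The rates are bounded, so $\Phi^k$ is bounded below. Direct expansion gives
\begin{align*}
\frac{\Phi^{k+1}-\Phi^k}h={}&(\sigma^2+\ell_0T)\langle\hat V^k,U^k\rangle+a\langle\mathcal LX^k,\hat V^k+\ell_0U^k\rangle\\
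&+a\langle\mathcal L\hat V^k,\tfrac h2\hat V^k+\ell_0V^{k+1}\rangle+\epsilon_k,
\end{align*}
where $\epsilon_k$ collects the terms containing $\bm\alpha^{k+1}$. Since $\|X^k\|=O(k)$, Assumption~\ref{ass:tracking} gives $\sum_k|\epsilon_k|<\infty$. Summing \eqref{eq:local} over $i$ with weights $|\mathcal N_i|$, and using $\|\mathcal L\|\le2$, we get
\begin{equation}\label{eq:energy}
\frac{\Phi^{k+1}-\Phi^k}h\le-T\|\hat V^k\|^2-\ell_0\sigma^2\|U^k\|^2+CT^2\big(\|\hat V^k\|^2+\|U^k\|^2+\|m^k\|^2\big)+\epsilon_k.
\end{equation}

By \eqref{eq:vbound} and $\|W\|\le1$,
\[
\|s^k\|\le\|\hat V^k\|+\|U^k\|+CT^2\|m^k\|,\qquad
\|m^k\|\le\|s^k\|+\|s^{k-1}\|+\|\bm1\|\,\|\bm\alpha^k\|_\infty/T.
\]
Square these inequalities and sum over $k_0\le k\le n$. For small $T$, the result is
\begin{equation}\label{eq:msum}
\sum_{k=k_0}^n\|m^k\|^2\le C\sum_{k=k_0}^n\big(\|\hat V^k\|^2+\|U^k\|^2\big)+C',
\end{equation}
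where $C'$ does not depend on $n$. Now sum \eqref{eq:energy} and insert \eqref{eq:msum}. For small $T$ we have $CT^2<\min\{T,\ell_0\sigma^2\}$, and therefore $\sum_k(\|\hat V^k\|^2+\|U^k\|^2)<\infty$. By \eqref{eq:msum}, $s^k\to0$.

Since $|u_\tau|\le2s_i^k/h$, all constraints are inactive from some step on. By convexity, the subsequent plans solve the unconstrained problem. Theorem~\ref{theorem-unconstrained}, applied from that step, completes the proof.
\end{proof}

\subsection{Time-Varying Networks}\label{sec:switching}

We now replace Assumption~\ref{ass:graph} and \eqref{eq:standard} by weaker requirements, and add a condition on the weights.

\begin{assumption}\label{ass:switching}
There are an integer $B\ge1$ and a constant $f_0>0$ such that:
\begin{enumerate}
\item[(i)] over any $B$ consecutive steps $k$, the union of the edges $j\to i$, $j\in\mathcal N_{i,k}$, has a vertex from which every other vertex can be reached;
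\item[(ii)] the plan that $i$ receives from $j$ at step $k$ is $y_{j,\tau}=\delta^{s}_{j,\tau}$ for some $s=s(i,j,k)$ with $(k-B)^+\le s\le k-1$;
\item[(iii)] $f$ is convex and $C^1$, and $f_0\min\{|s|,1\}\le\operatorname{sign}(s)f'(s)\le2|s|$ for all $s\in\mathbb R$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:weights}
The weights satisfy
\begin{equation}\label{eq:weights}
\ell:=\frac1{12}\sqrt{\frac{w_2}{w_1}}\ \ge\ \max\Big\{2h,\ \sqrt{\frac{w_3}{w_2}},\ \max_i\frac{\vmax_i-\vmin_i}{\umax_i}\Big\}.
\end{equation}
\end{assumption}

Condition \eqref{eq:weights} involves neither the horizon, nor the graphs, nor the delays. For any values of the other parameters, it holds when $w_2$ is large enough.

The next four lemmas concern a single instance of Problem~\ref{prob}, under Assumptions~\ref{ass:switching}(iii) and~\ref{ass:weights}. Let $M$ be any upper bound for the received values $y_{j,\tau}$, $\tau\ge1$, and put
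\[
D_\tau=M-x_\tau,\qquad\eta=h/\ell\le\tfrac12,\qquad\kappa=\min\{\omega^2T,\tfrac85\omega\}.
\]
Then $e_\tau\ge-D_\tau^+$, $\omega\ell=1/12$, and $2\kappa h\le\kappa\ell\le2/15$. Our aim is to show that the plan stays below $M$ if $x_0+v_0^+/(2\kappa)\le M$.

For a sequence with $\varphi_{K+1}=\varphi_K$, write
\[
\mathcal A\varphi_\tau=\varphi_\tau-\sigma^2(\varphi_{\tau+1}-2\varphi_\tau+\varphi_{\tau-1})/h^2 .
\]
The following comparison principle accounts for both kinds of constraints. In it, $g$ is evaluated along the optimal plan.

\begin{lemma}\label{lem:comparison}
Let $0\le a<a'\le K$ and $I=\{a+1,\dots,a'\}$. Let $\partial I=\{a,a'+1\}\cap\{0,\dots,K\}$.
\begin{enumerate}
\item[(i)] Suppose that $v\le\varphi$ on $\partial I$, and that every $\tau\in I$ with $v_\tau>\varphi_\tau$ satisfies
\[
\varphi_\tau\ge\vmin,\qquad\varphi_{\tau\pm1}\le\varphi_\tau+h\umax,\qquad\mathcal A\varphi_\tau+g_\tau\ge0 .
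\]
Then $v\le\varphi$ on $I$.
\item[(ii)] Suppose that $v\ge\varphi$ on $\partial I$, and that every $\tau\in I$ with $v_\tau<\varphi_\tau$ satisfies
\[
\varphi_\tau\le\vmax,\qquad\varphi_{\tau\pm1}\ge\varphi_\tau-h\umax,\qquad\mathcal A\varphi_\tau+g_\tau\le0 .
\]
Then $v\ge\varphi$ on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove (i). Suppose that $v-\varphi$ has a positive maximum on $I$, and let $\{s,\dots,t\}$ be a maximal block of consecutive maximizers. Then $hu_{s-1}>\varphi_s-\varphi_{s-1}\ge-h\umax$, so
\[
p_{s-1}\ge\sigma^2u_{s-1}>\sigma^2(\varphi_s-\varphi_{s-1})/h.
\]
In the same way, $p_t\le\sigma^2(\varphi_{t+1}-\varphi_t)/h$; for $t=K$ both sides vanish. On the block, $v_\tau>\vmin$ and hence $n_\tau\ge0$. Summing \eqref{eq:kkt} over the block gives
\[
p_t-p_{s-1}>h\sum_{\tau=s}^t(\varphi_\tau+g_\tau)\ge\frac{\sigma^2}h\big[(\varphi_{t+1}-\varphi_t)-(\varphi_s-\varphi_{s-1})\big].
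\]
This contradicts the two preceding bounds.
\end{proof}

Our barriers use the positive, nonincreasing sequence defined by
\[
c_{K+1}=c_K=1,\qquad c_{\tau-1}-2c_\tau+c_{\tau+1}=\eta^2c_\tau,\quad\tau=1,\dots,K.
\]
Since $\sigma\le\ell$, we have $\mathcal Ac\ge0$. Put $\beta_\tau=1-c_{\tau+1}/c_\tau$. Then $\beta_K=0$ and $c_{\tau-1}/c_\tau=1+\beta_\tau+\eta^2$. Because $1+\eta+\eta^2\le1/(1-\eta)$, backward induction gives $\beta_\tau\le\eta$. Hence $c_{\tau-1}/c_\tau\le1+3\eta/2$. Summing the recursion yields
\begin{equation}\label{eq:betaup}
\eta^2\sum_{\tau=a+1}^K\frac{c_\tau}{c_a}=\beta_a\le\eta .
\end{equation}
For $n=K-a\ge1$, Bernoulli's inequality now gives $\beta_a\ge\eta^2\sum_{j=1}^n(1+3\eta/2)^{-j}\ge n\eta^2/(1+3n\eta/2)$. Equivalently,
\begin{equation}\label{eq:betalow}
\frac h{\beta_a}\le\frac{\ell^2}{(K-a)h}+\frac{3\ell}2 .
\end{equation}

The next lemma bounds the forward pull $-g_a$ exerted by the coordination term. Since $\kappa\le8\omega/5$, its second estimate is uniform in the horizon.

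\begin{lemma}\label{lem:pull}
For $1\le a\le K$,
\begin{equation}\label{eq:pull0}
-g_a\le\omega^2T(D_a^++Tv_a^-).
\end{equation}
If $v_a\ge0$ and $\kappa D_a^+\le\vmax$, then $-g_a\le\kappa D_a^+$.
\end{lemma}

\begin{proof}
Fix $b\in[0,\vmax]$ and put
\[
\bar D_s=D_a+\tfrac54b\ell-(b-v_a^-)(s-a)h,\qquad\Sigma=\omega^2h\sum_{s=a}^K\bar D_s^+.
\]
We claim that
\begin{equation}\label{eq:claim}
-g_a\le b+\Sigma.
\end{equation}
Let $\psi_\tau=(1+\eta/2)^\tau$ for $\tau\le K$, and $\psi_{K+1}=\psi_K$. Then $\mathcal A\psi\ge\frac34\psi$ and $h\sum_{s=0}^\tau\psi_s\le3\ell\psi_\tau$ for $\tau\le K$. Define
\[
\Lambda=\max_{a\le\tau\le K}\frac{(g_\tau+b)^+}{\psi_\tau},\qquad
\varphi_\tau=b\Big(1-\frac{c_\tau}{c_a}\Big)-v_a^--\frac43\Lambda\psi_\tau .
\]
We check the hypotheses of Lemma~\ref{lem:comparison}(ii) with $a'=K$. Clearly $\varphi_a\le v_a$. For $\tau>a$, we have $\varphi_\tau\le\vmax$ and $\mathcal A\varphi_\tau+g_\tau\le b-\Lambda\psi_\tau+g_\tau\le0$. Also, $\varphi_{\tau-1}-\varphi_\tau\ge-b\eta\ge-h\umax$ by \eqref{eq:weights}. Finally, if $v_\tau<\varphi_\tau$, then $\frac43\Lambda\psi_\tau\le\vmax-\vmin\le\ell\umax$, and so $\varphi_{\tau+1}-\varphi_\tau\ge-h\umax/2$. Therefore $v\ge\varphi$ on $\{a,\dots,K\}$; for $a=K$ this is immediate.

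Insert this bound into \eqref{eq:dyn}. By \eqref{eq:betaup}, $h(\frac12+\sum_{\tau=a+1}^Kc_\tau/c_a)\le h/2+\ell\le5\ell/4$. Hence
\[
D_s\le\bar D_s+4\ell\Lambda\psi_s,\qquad a\le s\le K.
\]
Set $g_{K+1}=0$. By \eqref{eq:g} and $e_s\ge-D_s^+$, for $a\le\tau\le K+1$,
\[
g_\tau-g_a\le\omega^2h\sum_{s=a}^{\min\{\tau,K\}}D_s^+\le\Sigma+12\omega^2\ell^2\Lambda\psi_\tau=\Sigma+\frac{\Lambda\psi_\tau}{12}.
\]
If \eqref{eq:claim} failed, we would have $g_\tau+b<\Lambda\psi_\tau/12$ for all these $\tau$. By the definition of $\Lambda$, this forces $\Lambda=0$. Then $\tau=K+1$ gives $b<0$, a contradiction. This proves \eqref{eq:claim}.

The choice $b=0$ gives \eqref{eq:pull0}. That estimate implies the second assertion if $D_a\le0$ or $\kappa=\omega^2T$. In the remaining case, take $b=\frac23\omega D_a\le\vmax$. Then $\bar D_a=\frac{77}{72}D_a$ and $\Sigma\le\omega^2\big(h\bar D_a+\bar D_a^2/(2b)\big)$. Since $\omega h\le1/24$,
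\[
-g_a\le\omega D_a\Big[\frac23+\frac1{24}\cdot\frac{77}{72}+\frac34\Big(\frac{77}{72}\Big)^2\Big]\le\frac85\omega D_a .
\]
\end{proof}

It follows that a plan approaching $M$ too fast must brake.

\begin{lemma}\label{lem:brake}
For $0\le a<K$,
\[
v_{a+1}\le\max\big\{\kappa D_{a+1}^+,\ (1-\beta_a)v_a+\beta_a\kappa D_{a+1}^+\big\}.
\]
\end{lemma}

\begin{proof}
Put $b=\kappa D_{a+1}^+$. We may assume that $v_{a+1}>b$, so that $b<\vmax$. Let $I=\{a+1,\dots,a'\}$ be the longest interval starting at $a+1$ on which $v>0$. On $I$ we have $D_\tau\le D_{a+1}$, and Lemma~\ref{lem:pull} gives $g_\tau\ge-b$. The sequence $\varphi_\tau=b+(v_a-b)^+c_\tau/c_a$ is nonnegative and nonincreasing. It satisfies $\mathcal A\varphi\ge b$ and $\varphi_{\tau-1}-\varphi_\tau\le\vmax\eta\le h\umax$ on $I$, and $v\le\varphi$ on $\partial I$. Lemma~\ref{lem:comparison}(i) gives $v_{a+1}\le b+(1-\beta_a)(v_a-b)^+$, which is the assertion.
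\end{proof}

We can now prove the maximum principle, in a quantitative form. Put $G_\tau=D_\tau-v_\tau^+/(2\kappa)$.

\begin{lemma}\label{lem:max}
There is $\vartheta\in(0,1]$, depending only on $K$, $h$, $N$, $f_0$, the weights, and the limits, such that $G_0\ge0$ implies:
\begin{enumerate}
\item[(i)] $G_1\ge\vartheta D_0$, and $D_\tau\ge\vartheta D_0$ for $\tau=1,\dots,K$;
\item[(ii)] $G_1\ge\vartheta\min\{1,M-y_{j,K}\}$ for every $j\in\mathcal N_{i,k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a_*$ be the first index $a\ge1$ with $(K-a)h<3\ell$. By \eqref{eq:betalow}, $\kappa h/\beta_0\le\frac1{144}+\frac15$, and $\kappa h/\beta_a\le\frac2{15}\cdot\frac{11}6$ for $1\le a<a_*$. Thus
\begin{equation}\label{eq:gain}
2\kappa h\le\tfrac{22}{45}\beta_a,\qquad0\le a<a_*.
\end{equation}
Let $a<a_*$ and suppose that $G_a\ge0$, that is, $D_a\ge0$ and $v_a\le2\kappa D_a$. If $D_{a+1}<D_a$, then Lemma~\ref{lem:brake} gives $v_{a+1}\le2\kappa D_a$. So, by \eqref{eq:dyn}, in every case
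\begin{equation}\label{eq:Dstep}
D_{a+1}\ge(1-2\kappa h)D_a\ge0.
\end{equation}
In particular, $v_a\le2\kappa D_{a+1}/(1-2\kappa h)$. Since $\beta_a\ge2\kappa h$, we have $(1-\beta_a)/(1-2\kappa h)\le1-\beta_a+2\kappa h$. Lemma~\ref{lem:brake} and \eqref{eq:gain} now give
\[
v_{a+1}\le2\kappa D_{a+1}\max\big\{\tfrac12,\ 1-\tfrac12\beta_a+2\kappa h\big\}\le2\kappa D_{a+1}\big(1-\tfrac1{90}\beta_a\big).
\]
Hence
\begin{equation}\label{eq:Gstep}
G_{a+1}\ge\beta_aD_{a+1}/90\ge0.
\end{equation}
By induction, \eqref{eq:Dstep} and \eqref{eq:Gstep} hold for all $a<a_*$.

For $\tau\ge a_*$, let $\hat D=\max_{a_*\le s\le\tau}D_s\ge0$. Lemma~\ref{lem:brake} gives $v_{s+1}\le\max\{v_s,\kappa D_{s+1}^+\}$. Therefore $v_s\le2\kappa\hat D$ for $a_*\le s\le\tau$. The maximum $\hat D$ is attained less than $3\ell$ time units before stage $\tau$, so
\[
D_\tau\ge(1-6\kappa\ell)\hat D\ge D_{a_*}/5.
\]
This proves (i) for every $\vartheta\le\beta_0(1-2\kappa h)^K/90$.

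(ii) Put $\varepsilon=G_1\ge0$. The constants implicit in $O(\cdot)$ below have the same dependence as $\vartheta$. It suffices to treat $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, because we may then take $\vartheta\le\varepsilon_0$.

By (i) and \eqref{eq:Gstep}, $D_0$ and $D_1$ are $O(\varepsilon)$. We have $v_0\le2\kappa D_0$, $v_1\le2\kappa D_1$, and $v_0+v_1=2(D_0-D_1)/h$. Hence $|v_0|$ and $|v_1|$ are $O(\varepsilon)$.

Suppose that $|v_0|,\dots,|v_\tau|$ are $O(\varepsilon)$, where $1\le\tau\le K$. Then $D_\tau$ and $|u_{\tau-1}|$ are $O(\varepsilon)$. For small $\varepsilon_0$, it follows that $n_\tau=0$ and $p_{\tau-1}=\sigma^2u_{\tau-1}$. If $\tau<K$, then \eqref{eq:kkt} and \eqref{eq:pull0} give $p_\tau^-=O(\varepsilon)$, and so $v_{\tau+1}^-=O(\varepsilon)$. On the other hand, $D_{\tau+1}\ge0$ gives $v_{\tau+1}\le2D_\tau/h-v_\tau$. Thus $|v_{\tau+1}|=O(\varepsilon)$, and the induction reaches $\tau=K$.

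At $\tau=K$, equation \eqref{eq:kkt} reads $\omega^2he_K/2=-v_K-p_{K-1}/h$. Hence $|e_K|=O(\varepsilon)$. Each of the at most $N$ numbers $f'(x_K-y_{j,K})$ is at least $-2D_K$, so each is bounded above by $O(\varepsilon)$. Assumption~\ref{ass:switching}(iii) gives $\min\{1,(x_K-y_{j,K})^+\}=O(\varepsilon)$. Since $M-y_{j,K}=D_K+x_K-y_{j,K}$, assertion (ii) follows.
\end{proof}

Reversing all signs gives the corresponding statement for lower bounds. We fix one $\vartheta$ that works for both statements and for all UAVs.

\begin{theorem}\label{theorem-switching}
Suppose that Assumptions~\ref{ass:tracking}--\ref{ass:weights} hold, and let $K\ge1$ be arbitrary. Put $L=2BN$ and $\theta=\vartheta/2$, and let
\[
\max\{(1-\theta^L)^{1/L},e^{-\nu h}\}<r<1.
\]
Then, for every $R>0$, there is $C_R$ such that the constrained scheme satisfies
\[
E^k\le C_R(E^0+d)\,r^k,\qquad k\ge0,
\]
for all admissible initial plans with $E^0+d\le R$. The constant $C_R$ does not depend on the particular sequence of graphs and delays.
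\end{theorem}

\begin{proof}
Let $[m^k,M^k]$ be the smallest interval that contains, for all $i$, the numbers
\[
\delta^k_{i,1}+\frac{(\dot\delta^k_{i,1})^+}{2\kappa},\qquad
\delta^k_{i,1}-\frac{(\dot\delta^k_{i,1})^-}{2\kappa},\qquad
\delta^s_{i,\tau}\quad\big(1\le\tau\le K,\ (k-B+1)^+\le s\le k\big).
\]
Put $\Omega^k=M^k-m^k$. Then $|\dot\delta^k_{i,1}|\le2\kappa\Omega^k$, and \eqref{eq:dyn} gives $|\dot\delta^k_{i,\tau}+\dot\delta^k_{i,\tau-1}|\le2\Omega^k/h$ for $\tau\ge2$. Hence $E^k\le C\Omega^k$. Also $\Omega^0\le CE^0$. It therefore suffices to estimate $\Omega^k$.

At step $k$, the bound $M=M^{k-1}+\|\bm\alpha^k\|_\infty$ gives $G_0\ge0$ for every UAV. Lemma~\ref{lem:max}(i) yields $M^k\le M^{k-1}+\|\bm\alpha^k\|_\infty$, and the symmetric inequality holds for $m^k$. With $A_k=\sum_{s>k}\|\bm\alpha^s\|_\infty\le de^{-\nu kh}/(e^{\nu h}-1)$, we obtain
\begin{equation}\label{eq:hull}
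\Omega^{k'}\le\Omega^k+2A_k,\qquad k'\ge k.
\end{equation}

We next prove that
\begin{equation}\label{eq:contract}
\Omega^{k+L}\le\Omega^k-\theta^L\min\{1,\Omega^k\}+4A_k.
\end{equation}
Write $\varrho=\min\{1,\Omega^k\}$. If $2A_k\ge\theta^L\varrho$, then \eqref{eq:contract} follows from \eqref{eq:hull}. So assume that $2A_k<\theta^L\varrho$. At every step after $k$, Lemma~\ref{lem:max} applies with the fixed upper bound $M=M^k+A_k$, and its symmetric version applies with $m=m^k-A_k$.

For $1\le n\le L$, let $\mathcal S_n$ be the set of UAVs for which $G_1\ge\theta^n\varrho$ at step $k+n$. Let $\mathcal S_n'$ be the analogous set for the lower bound $m$. These sets have three properties.

First, $\mathcal S_1\cup\mathcal S_1'$ contains every UAV. Indeed, at step $k+1$ the point $x_0$ is at distance at least $\varrho/2$ from $M$ or from $m$, and Lemma~\ref{lem:max}(i) applies.

Second, let $i\in\mathcal S_n$ with $n<L$. At the next step, $D_0\ge\theta^n\varrho-A_k\ge\theta^n\varrho/2$. By Lemma~\ref{lem:max}(i), $i\in\mathcal S_{n+1}$ and
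\begin{equation}\label{eq:gap}
\delta_{i,\tau}^{k+n+1}\le M-\theta^{n+1}\varrho,\qquad\tau=1,\dots,K.
\end{equation}

Third, let $j\in\mathcal S_n$ and $j\in\mathcal N_{i,k+n'}$, where $n+B<n'\le L$. The plan that $i$ receives from $j$ was computed at a step $k+n''$ with $n<n''<n'$. By the second property, $M-y_{j,K}\ge\theta^{n''}\varrho$. Lemma~\ref{lem:max}(ii) then gives $i\in\mathcal S_{n'}$.

The last two properties also hold for $\mathcal S_n'$. Suppose that $n+2B\le L$ and that neither $\mathcal S_n$ nor $\mathcal S_n'$ contains every UAV. A root of the union graph over the steps $k+n+B+1,\dots,k+n+2B$ belongs to one of these two sets. Some edge of the union graph leaves that set, and so
\[
|\mathcal S_{n+2B}|+|\mathcal S'_{n+2B}|\ge|\mathcal S_n|+|\mathcal S'_n|+1.
\]
The sum of the sizes is at least $N$ for $n=1$. Hence, for $n=1+2B(N-1)$, one of the sets contains every UAV. By symmetry, assume that it is $\mathcal S_n$. Since $n+1\le L-B+1$, the second property, including \eqref{eq:gap}, gives $M^{k+L}\le M-\theta^L\varrho$. Together with $m^{k+L}\ge m$, this proves \eqref{eq:contract}.

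Finally, \eqref{eq:hull} gives $\Omega^k\le C(E^0+d)\le CR$ for all $k$. After a number of steps bounded in terms of $R$, we have $A_k\le\theta^L/16$. From then on, \eqref{eq:contract} reduces $\Omega^k$ by at least $\theta^L/4$ every $L$ steps, as long as $\Omega^k\ge1/2$. Once $\Omega^k<1/2$, it stays below $1$ by \eqref{eq:hull}. Thus there is $k_R$ such that
\[
\Omega^{k+L}\le(1-\theta^L)\Omega^k+4A_k,\qquad k\ge k_R.
\]
Iterating this inequality, and using $\Omega^k\le C(E^0+d)$ for $k<k_R+L$, proves the theorem.
\end{proof}

\section{Examples}\label{sec:examples}

Two examples show that the global results need some restriction on the parameters. In both, $K=1$, $d=0$, and \eqref{eq:standard} holds.

\subsection{A Periodic Orbit for a Large Time Step}

Saturation is known to create periodic solutions in locally stable discrete-time loops; see, e.g., \cite{yang}. This also happens here. Take two UAVs that communicate with each other and have the same bound $\umax$. Suppose that their rate intervals contain $[-h\umax,h\umax]$ and that $w_1h^4\ge4(w_3+w_2h^2)$. Let their states be opposite, and let the state $(x_0,v_0)$ of the first run through the cycle
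\[
(0,-h\umax)\ \to\ (-h^2\umax/2,0)\ \to\ (0,h\umax)\ \to\ (h^2\umax/2,0)\ \to\ (0,-h\umax),
\]
with inputs $\umax,\umax,-\umax,-\umax$. In the first two steps, $e_1=x_1+x_0=-h^2\umax/2$ and $v_1\le h\umax$. The normalized derivative of the cost with respect to $v_1$ is therefore at most
\[
\umax\big(h+\sigma^2/h-\omega^2h^3/4\big)\le0.
\]
So the input $\umax$ is optimal. The other two steps and the second UAV follow by symmetry. The cycle is thus a closed-loop trajectory, and the bound on $Kh$ in Theorem~\ref{theorem-main}(b) cannot be omitted.

\subsection{Instability on a Directed Ring}

Let each UAV listen only to its successor on a ring. Then $W$ is the cyclic shift, which has the eigenvalue $\mu=e^{\mathrm i\phi}$, $\phi=2\pi/N$. For $K=1$, every root $z\notin\{0,1\}$ of \eqref{eq:char}, with $P=R=0$, is an eigenvalue of $Q(\mu)$. Substitute $z=1+h^2s$ and multiply by $s$. As $h\to0$, the left-hand side converges locally uniformly to
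\[
\sigma^2s^2+s+\tfrac12\omega^2(1-e^{\mathrm i\phi}).
\]
For small $\phi$, this polynomial has a root with
\[
\operatorname{Re}s=\tfrac14\omega^2\phi^2(\omega^2\sigma^2-1)+O(\phi^3).
\]
If $w_1w_3>w_2^2$, this real part is positive for large $N$. By Hurwitz's theorem, $Q(\mu)$ then has an eigenvalue with $|z|>1$ for all small $h$. The estimate of Theorem~\ref{theorem-switching} must fail in this case, because it would keep small trajectories in the region where the scheme is linear. Condition \eqref{eq:weights} includes the requirement $w_1w_3/w_2^2\le1/144$. Hence an upper bound on this ratio is necessary, and it cannot exceed $1$.

\section{Conclusion and Future Work}

We analyzed the DMPC algorithm of \cite{game,source} for an arbitrary prediction horizon, with exponentially decaying path-following errors. On fixed, connected, undirected networks, it is locally exponentially stable for all time steps and positive weights, and it converges globally when $Kh$ is small. Under the weight condition \eqref{eq:weights}, it converges globally and exponentially for every horizon on uniformly jointly rooted directed networks with bounded delays.

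Several questions remain. The constant $1/12$ in \eqref{eq:weights} has not been optimized, and the rate in Theorem~\ref{theorem-switching} is conservative and depends on $K$. We have also not determined the exact set of parameters for which convergence on undirected networks is global. Finally, the discontinuous corridor costs used in the simulations of \cite{source} lie outside the present analysis.

\end{document}
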